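# A tight relation between continuity parameter and narrowest layer in finite-precision neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every hidden layer of a layered neural network must carry enough information to name the category of the input. We determine how narrow a hidden layer can be for Grillo's $\beta$-regular classification problems, in which inputs are uniform on $\{0,\dots,n-1\}^k$ and each non-null category is a union of taxicab balls of radius $\beta$. Fix $n\ge2$, an error $0<\varepsilon<1$ and the number of values that a unit can output. In the worst case the narrowest hidden layer needs
$$\Theta\left(\min\left\{k,\ \ell+k^3\ell^2/\beta^4\right\}\right),\qquad \ell=\ln(2+k/\beta),$$
units, and this many suffice when the other layers may be arbitrarily wide. Thus the linear relation between input and every layer holds exactly when $\beta=O(\sqrt{k\ln k})$, and the width is at most logarithmic from $\beta=(k^3\ln k)^{1/4}$ on. We also find the leading constant when $\beta=o(\sqrt{k\ln k})$ and when $(k^3\ln k)^{1/4}\ll\beta\ll k$.

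**Keywords** Neural networks · Computational learning theory · Compression · Perfect codes

**Mathematics Subject Classification (2020)** 68T07 · 68Q32 · 94B65

## 1 Introduction

A basic question about artificial neural networks is how the shape of an architecture limits the tasks that it can solve. Narrow layers are of special interest, since they compress the input, as in auto-encoders [6]. Lower bounds on width are known, for example, for the approximation of continuous functions [4] and for the first layer of threshold networks that memorize separated points [12].

Grillo [3] proposed a model for studying this question under a continuity hypothesis. The inputs form a $k$-dimensional grid. A classification is $\beta$-regular if each category, apart from a null one, is a union of taxicab balls of radius $\beta$. For constant $\beta$, his main result is that the first layer needs $\Theta(k)$ units. His lower bound counts categories, so the idea applies to any layer, and he interprets it as an obstruction to compression. He closes by asking for tight bounds when $\beta$ grows with $k$.

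We answer this question for the narrowest hidden layer. The quantity that governs it is the number $M$ of categories needed, in the worst case, to cover a fraction $1-\varepsilon$ of the inputs. This can be far smaller than the total number of categories. The proof in [3] treats the two as proportional, and we explain in Section 2 why that step needs repair.

Fix the number $n\ge2$ of values of an input coordinate and an error $0<\varepsilon<1$. For layered networks whose units output at most $V$ values, the least attainable width is $\log_VM$, up to rounding. Our main result gives the order of $\ln(2M)$ for all positive integers $k$ and $\beta$. There are three regimes.

1. For $\beta\le\sqrt{k\ln k}$ the order is $k$. Moreover, $M=n^{k-o(k)}$ if and only if $\beta=o(\sqrt{k\ln k})$. In that case every layer must retain almost all the information in the input, even if the network only has to be right on one input in a hundred.
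2. For $\sqrt{k\ln k}\le\beta\le(k^3\ln k)^{1/4}$ the order is $k^3\ln^2k/\beta^4$.
3. For larger $\beta$ the order is $\ln(2+k/\beta)$. Moreover, $M\sim(1-\varepsilon)(n-1)k/\beta$ when $(k^3\ln k)^{1/4}\ll\beta\ll k$.

The lower bounds apply in particular to the first layer. They restore the conclusions of Theorems 1 and 2 of [3] for every $\varepsilon<1$ and extend them from constant $\beta$ to $\beta=O(\sqrt{k\ln k})$. The upper bounds show that counting categories cannot give more. They place the narrow layer inside the network, and are not upper bounds on a first layer of threshold units.

A secondary contribution concerns coding theory. A perfect code is a regular classification in which no input is null and each category is a single ball. Apart from the Golay code, a binary perfect code of radius at least two has at most two words [13]. A recent preprint [14] shows that binary coverings of any fixed radius can be asymptotically perfect, but there the balls may overlap. We keep the categories disjoint and allow many balls in each. For every $\beta=o(\sqrt k)$ we obtain an exact partition of the grid in which $n^{k-o(k)}$ categories are needed to cover a given constant fraction of the inputs. Unions of equal balls have also been studied in learning theory through their surface area [7], but we know of no earlier determination of $M$.

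Our upper bound follows the Elias–Bassalygo scheme [1], based on Johnson's bound [8], with an isoperimetric inequality in place of the volume of a ball. The main construction uses the Poisson representation of Li and El Gamal [10], in the ranked form of Li and Anantharam [9], and is related to partitions by random shifts [11]. Certifying a ball through a margin between Lipschitz scores is also standard [5]. The new ingredient is a sparse part in each score, which lets a typical input move away from all nearby competing categories at once.

Section 2 describes the classification problems and proves the combinatorial lemmas. Section 3 connects them with networks. Section 4 contains the theorems, and Section 5 discusses their scope.

## 2 A model for regular learning tasks

Let $A=\{0,\dots,n-1\}$ with $n\ge2$, let $S=A^k$, and let $\mu$ be the uniform probability measure on $S$. The taxicab distance is $d_1(x,y)=\sum_t|x_t-y_t|$, and the diameter of $S$ is $D=(n-1)k$. A *step* changes one coordinate by one. We write $B(c,r)$ for the closed ball in $S$, and $X^{+r}$ for the set of inputs within distance $r$ of $X$. The set $T$ of labels is infinite and contains a null label $\emptyset$.

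Throughout, $n$ and $0<\varepsilon<1$ are fixed, and implied constants may depend on them. The parameter $\beta$ is a positive integer, which may depend on $k$. Limits are taken as $k\to\infty$, possibly along a subsequence.

**Definition 1** The *categories* of $f:S\to T$ are its nonempty fibres. The function $f$ is *$\beta$-regular* if each non-null category $F$ is a union of balls of radius $\beta$. A *center* of $F$ is an input $c$ with $B(c,\beta)\subseteq F$.

This is Definition 3 of [3] with unit spacing. That definition also allows larger radii, but a larger ball is a union of balls of radius $\beta$. Centers of different categories are at distance greater than $2\beta$.

**Definition 2** Let $M_\varepsilon(f)$ be the least number of categories of $f$, null or not, whose union has measure at least $1-\varepsilon$. Let $M=M_\varepsilon(k,\beta)$ be the maximum of $M_\varepsilon(f)$ over all $\beta$-regular $f$.

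Clearly $1\le M\le n^k$, and $M$ is non-increasing in $\beta$.

Inequality (9) of [3] assumes that an approximation within error $\varepsilon$ must distinguish a fraction $1-\varepsilon$ of all categories. This can fail when their sizes are unequal. Indeed, the function in Lemma 1 of [3] is non-null only on $n^{\lfloor k/(2\beta+1)\rfloor}$ balls, each with at most $(2k+1)^\beta$ points. For fixed $\beta\ge1$, the constant answer $\emptyset$ approximates it with error tending to zero. We therefore need small categories that together fill most of the grid. The first lemma supplies them.

**Lemma 1** *Let $k=k_1+k_2$ with $k_1,k_2\ge1$, let $\eta>0$, and suppose that $p=12n\beta/k_2<1$. Put*
$$\lambda=\left(1+\frac{\ln(1/p)}{2\beta p}\right)^{1/4},\qquad q=\frac{\lambda}{\lambda+n-1},\qquad \xi=\frac3\beta+2\sqrt p+\frac1{4k_1\eta^2}.$$
*Then*
$$M\ge\frac{1-\varepsilon-\xi}{\Pr\left[\mathrm{Bin}(k_1,1/n)\ge(q-\eta)k_1\right]}.\tag{1}$$

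*Proof* Write an input as $v=(x,y)\in A^{k_1}\times A^{k_2}$. Let $\mathrm{agr}(x,z)$ be the number of coordinates in which $x$ and $z$ agree.

*The random function.* Let $\tau_1<\tau_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$. Give each point an independent mark $(z_i,W_i)$. Here $z_i$ is uniform in $A^{k_1}$ and, independently, $W_i$ contains each element of $\{1,\dots,k_2\}$ independently with probability $p$. Define the scores
$$s_i(x,y)=\frac12\,\mathrm{agr}(x,z_i)+\sum_{t\in W_i}y_t-\frac12\log_\lambda\tau_i .$$
Let $P_i$ be the set of inputs at which $s_i$ exceeds every other score, and let $F_i$ be the union of the balls of radius $\beta$ contained in $P_i$. Set $f=i$ on $F_i$ and $f=\emptyset$ elsewhere. This function is $\beta$-regular.

A step in $x$ changes each score by at most $1/2$. An upward step in $y$ changes each score by $0$ or $1$. Hence every difference $s_i-s_j$ is $1$-Lipschitz, and
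$$s_i(c)-s_j(c)>\beta\ \text{ for all }j\ne i\quad\Longrightarrow\quad B(c,\beta)\subseteq F_i.\tag{2}$$

*The ranking at one input.* Fix $v=(x,y)$ and let $Y=\{t:y_t=0\}$. Assume that $|Y|\ge k_2/(2n)$. By Chebyshev's inequality, this excludes inputs of total measure at most $4n/k_2\le1/\beta$.

Let $\omega(z,W)$ be proportional to $\lambda^{\mathrm{agr}(x,z)+2\sum_{t\in W}y_t}$, normalized to have mean one under the law of a mark. Put $\tau_i'=\tau_i/\omega(z_i,W_i)$. Then $s_i(v)=-\frac12\log_\lambda\tau_i'$ up to an additive term independent of $i$. Write $(1),(2),\dots$ for the indices in increasing order of $\tau'$, that is, in decreasing order of score at $v$.

By the mapping theorem for Poisson processes (see [9, Section VII]), the times $\tau'_{(j)}$ again form a Poisson process of rate one. Their marks are independent of each other and of these times, and have density $\omega$ with respect to the original law. Since $\omega$ factors over coordinates, the components of each mark remain independent. Each coordinate of $z_{(j)}$ agrees with $x$ with probability $q$. Each $t\in Y$ belongs to $W_{(j)}$ with probability exactly $p$, because $y_t=0$.

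*Finding a center.* Let $J=\lfloor1/p\rfloor$ and
$$K=(Y\cap W_{(1)})\setminus\bigcup_{j=2}^JW_{(j)}.$$
Since $(1-p)^{J-1}\ge1/e>1/3$, the binomial variable $|K|$ has mean at least $pk_2/(6n)=2\beta$. Chebyshev's inequality gives $\Pr[|K|<\beta]\le2/\beta$.

Condition on the first $J$ ranked marks and suppose that $|K|\ge\beta$. Let $I$ consist of the first $\beta$ elements of $K$. Obtain $c$ from $v$ by changing $y_t$ from $0$ to $1$ for each $t\in I$. Then $d_1(v,c)=\beta$. With $N_j=|I\cap W_{(j)}|$, we have
$$s_{(1)}(c)-s_{(j)}(c)=\beta+\frac12\log_\lambda\frac{\tau'_{(j)}}{\tau'_{(1)}}-N_j.\tag{3}$$
For $2\le j\le J$ this exceeds $\beta$, because $N_j=0$.

For $j>J$, the variable $N_j$ has law $\mathrm{Bin}(\beta,p)$ and is independent of the times. It satisfies
$$\mathbb E\,\lambda^{4N_j}\le\exp\left(\beta p(\lambda^4-1)\right)=p^{-1/2}.$$
The ratio $\tau'_{(1)}/\tau'_{(j)}$ is distributed as the minimum of $j-1$ independent uniform variables on $[0,1]$, so its second moment is $2/(j(j+1))$. If (3) is at most $\beta$, then $\lambda^{4N_j}(\tau'_{(1)}/\tau'_{(j)})^2\ge1$. By Markov's inequality, this happens for some $j>J$ with probability at most
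$$p^{-1/2}\sum_{j>J}\frac2{j(j+1)}=\frac{2p^{-1/2}}{J+1}\le2\sqrt p .$$
Otherwise (2) gives $v\in F_{(1)}$.

*Counting.* Call $(x,y)$ *good* if it lies in some $F_i$ and $\mathrm{agr}(x,z_i)\ge(q-\eta)k_1$. Unconditionally, $\mathrm{agr}(x,z_{(1)})$ has law $\mathrm{Bin}(k_1,q)$, so it is below $(q-\eta)k_1$ with probability at most $1/(4k_1\eta^2)$. Adding the four exceptional probabilities shows that the expected measure of the good inputs is at least $1-\xi$. Fix an outcome attaining this bound.

The null category contains no good input. The good inputs in any other category have measure at most the denominator of (1). Categories covering measure $1-\varepsilon$ must cover good inputs of measure at least $1-\varepsilon-\xi$, and (1) follows. □

For large radii we use an explicit construction.

**Lemma 2** *If $\beta\ge k^{3/4}$ and $\beta=o(k)$, then $M\ge(1-\varepsilon-o(1))D/\beta$.*

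*Proof* Fix $\eta>0$. Take $m=\lfloor k/b\rfloor$ disjoint blocks of $b=\lceil2(1+\eta)\beta/(n-1)\rceil$ coordinates, and note that $m\to\infty$. Let $\sigma_a(x)$ be the sum of $x_t-(n-1)/2$ over block $a$. The $2m$ functions
$$g_{a,\pm}=\pm\sigma_a-\max_{a'\ne a}|\sigma_{a'}|$$
are $1$-Lipschitz, and the sets $\{g_{a,\pm}>0\}$ are disjoint. Let the category $F_{a,\pm}$ be the union of the balls of radius $\beta$ inside $\{g_{a,\pm}>0\}$, and label all other inputs null. By symmetry, each $F_{a,\pm}$ has measure at most $1/(2m)$.

The $\sigma_a$ are independent. By the local limit theorem, each takes any given value with probability $O(b^{-1/2})$. So the maximum of the $|\sigma_a|$ is attained more than once with probability $O(mb^{-1/2})=O(k\beta^{-3/2})=o(1)$. By Hoeffding's inequality, it exceeds $\eta\beta$ with probability at most $2me^{-\Omega(\eta^2\beta/(1+\eta))}=o(1)$.

Consider any other input $x$, say with $g_{a,+}(x)>0$. We have $\sigma_a(x)\le\eta\beta$, while the largest value of $\sigma_a$ is at least $(1+\eta)\beta$. We can therefore take $\beta$ upward steps in block $a$, reaching an input $c$ with $g_{a,+}(c)>\beta$. Then $x\in B(c,\beta)\subseteq F_{a,+}$. The other sign is symmetric.

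Thus the null category has measure $o(1)$, and $M\ge(1-\varepsilon-o(1))\,2m$. Since $2m\sim D/((1+\eta)\beta)$ and $\eta$ is arbitrary, the lemma follows. □

The remaining lemmas limit the number of categories. The first is a form of Johnson's bound. We use the unary code $u(x)=\{(t,a):1\le a\le x_t\}$, which embeds $S$ isometrically in the Boolean cube of subsets of a $D$-element set.

**Lemma 3** *Let $f$ be $\beta$-regular with $\beta\le D/2$. Let $0<\theta<1$ and $L=D/((1-\theta)\beta)$. For every integer $0\le R\le\theta\beta^2/D$,*
$$\sum_F\mu(F^{+R})\le L,\tag{4}$$
*where $F$ runs over the non-null categories.*

*Proof* Suppose that $x$ lies in $m\ge1$ of the sets $F^{+R}$. It suffices to show that $m\le L$. Choose centers $c_1,\dots,c_m$ of these categories with $d_1(x,c_i)\le\beta+R$, and put $I_i=u(x)\,\triangle\,u(c_i)$. Let $s\le\beta+R$ be the average size of the $I_i$, and let $m_e$ be the number of them containing the element $e$. By the Cauchy–Schwarz inequality,
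$$m(m-1)\beta\le\sum_{i<j}|I_i\triangle I_j|=\sum_em_e(m-m_e)\le m^2\left(s-\frac{s^2}D\right).$$
The function $s-s^2/D$ is concave, and its derivative at $\beta$ lies in $[0,1]$. Hence $s-s^2/D\le\beta-\beta^2/D+R$. It follows that $\beta/m\ge\beta^2/D-R\ge(1-\theta)\beta^2/D$. □

Next we record two consequences of standard inequalities, which say that small sets grow quickly.

**Lemma 4** *For every nonempty $X\subseteq S$ and every integer $r\ge1$,*
$$r^2\mu(X)\ln\frac1{\mu(X^{+r})}\le2n^3k\,\mu(X^{+r})\tag{5}$$
*and*
$$k|X|\le|X^{+1}|\log_2|X^{+1}|.\tag{6}$$

*Proof* Let $U=X^{+r}$ and $\varphi(x)=\max\{0,r-d_1(x,X)\}$. For $g\ge0$ write $\mathrm{Ent}(g)=\mathbb E[g\ln g]-\mathbb Eg\ln\mathbb Eg$. Subadditivity of entropy [2, Chapter 4] states that $\mathrm{Ent}(g)$ is at most the sum, over the $k$ coordinate directions, of the average value of $\mathrm{Ent}$ for the restrictions of $g$ to lines in that direction.

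Consider a line on which $\varphi$ is not identically zero, and let $\varphi,\varphi'$ be its values at two independent uniform points of that line. Using $\ln a\le a-1$ and $|\varphi-\varphi'|\le n$, we get on this line
$$\mathrm{Ent}(\varphi^2)\le\frac{\mathrm{Var}(\varphi^2)}{\mathbb E\varphi^2}=\frac{\mathbb E[(\varphi-\varphi')^2(\varphi+\varphi')^2]}{2\,\mathbb E\varphi^2}\le2n^2 .$$
Lines that miss $U$ contribute zero. In each direction, the fraction of lines that meet $U$ is at most $n\mu(U)$. So on the whole grid $\mathrm{Ent}(\varphi^2)\le2n^3k\mu(U)$.

On the other hand, $\varphi$ vanishes outside $U$ and equals $r$ on $X$. Jensen's inequality gives
$$\mathrm{Ent}(\varphi^2)\ge\mathbb E\varphi^2\,\ln\frac1{\mu(U)}\ge r^2\mu(X)\ln\frac1{\mu(U)},$$
which proves (5).

Every input has at least $k$ neighbors, so $X^{+1}$ spans at least $k|X|/2$ edges of the grid. A set of $N$ vertices of a Boolean cube spans at most $\frac12N\log_2N$ edges [2, Chapter 4]. Applying this to the unary codes proves (6). □

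Together, these lemmas show that very small categories cannot occupy much of the grid.

**Lemma 5** *Let $f,\theta,L$ be as in Lemma 3. Let $j,r$ be positive integers with $jr\le\theta\beta^2/D$, and put $h=2en^3k/r^2$. The non-null categories of measure at most $e^{-h-j}$ have total measure at most $Le^{-j}$.*

*Proof* We claim that $\mu(F^{+jr})\ge e^j\mu(F)$ for each such category $F$. This is immediate if $\mu(F^{+jr})>e^{-h}$. Otherwise, (5) gives $\mu(F^{+ir})\ge e\,\mu(F^{+(i-1)r})$ for $i=1,\dots,j$, and the claim again holds. Now sum over $F$ and apply (4) with $R=jr$. □

## 3 Considerations about narrow layers

We consider layered feed-forward neural networks (FFNN) with at least one hidden layer. Each unit applies an activation function to an affine combination of the outputs of the preceding layer, and no connection skips a layer. The answer is determined by the output layer. As in [3], a network *approximates $f$ within error $\varepsilon$* if its answer equals $f$ on a set of measure at least $1-\varepsilon$. A threshold unit has activation $th(a)=1$ for $a\ge0$ and $th(a)=0$ otherwise.

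Fix an integer $V\ge2$. The next definition applies the finite-precision hypothesis of [3] to all hidden layers.

**Definition 3** An FFNN is *$V$-valued* if each hidden unit takes at most $V$ values as the input ranges over $S$.

**Definition 4** The *bottleneck* of an FFNN is the least number of units in one of its hidden layers. Let $w=w_{V,\varepsilon}(k,\beta)$ be the least positive integer such that every $\beta$-regular function is approximated within error $\varepsilon$ by some $V$-valued FFNN with bottleneck at most $w$.

**Lemma 6** *If an FFNN approximates $f$ within error $\varepsilon$, and one of its layers consists of $m$ units that each take at most $V$ values, then $V^m\ge M_\varepsilon(f)$. Moreover,*
$$w=\max\{1,\lceil\log_VM\rceil\}.\tag{7}$$
*For $V=2$, this value is attained by networks of threshold units.*

*Proof* The output of the given layer determines the answer. The network therefore gives at most $V^m$ different answers, and the inputs on which it is correct lie in at most $V^m$ categories. This proves the first assertion and the lower bound in (7).

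For the upper bound, let $m$ be the right side of (7) and let $f$ be $\beta$-regular. Retain the $M_\varepsilon(f)$ largest categories and merge all others into one of these. Assign distinct words of $\{0,\dots,V-1\}^m$ to the retained labels.

The first layer computes the unary code with the units $th(x_t-a)$, $1\le a\le n-1$, as in Theorem 3 of [3]. A threshold unit can recognize any single Boolean word, so the second layer can have one indicator unit for each input. Each digit of the word assigned to the input is a linear combination of these indicators. The third layer computes the $m$ digits, using the identity activation, or a threshold if $V=2$. A fourth layer rewrites the digits in unary. Finally, one threshold output unit for each retained label recognizes its word. □

If arbitrary activation functions are allowed, the narrow layer can even be the first, because $\sum_tn^{t-1}x_t$ determines $x$. So (7) is also the best lower bound on the first layer that follows from the number of its outputs alone.

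## 4 Results

We begin with the order of the bottleneck over the whole range of the continuity parameter.

**Theorem 1** *Fix $n\ge2$, $V\ge2$ and $0<\varepsilon<1$. For positive integers $k,\beta$, put $\ell=\ln(2+k/\beta)$ and*
$$\Psi=\min\left\{k,\ \ell+\frac{k^3\ell^2}{\beta^4}\right\}.$$
*Then $\ln(2M)=\Theta(\Psi)$ and $w=\Theta(\Psi)$, with constants independent of $k$ and $\beta$.*

*Proof* By (7), it suffices to treat $\ln(2M)$. Note that $\Psi\ge\ln2$.

*Upper bound.* We always have $\ln(2M)=O(k)$. If $\beta>D/2$, there is at most one non-null category and $M\le2$. Otherwise take $\theta=1/2$, so that $L=2D/\beta$, and put
$$j=\lceil\ln(L/\varepsilon)\rceil=O(\ell),\qquad\rho=\frac{\beta^2}{2Dj}.$$
If $\rho<1$, then $\beta^2=O(k\ell)$ and $\Psi=\Omega(k)$, so the bound holds.

If $\rho\ge1$, apply Lemma 5 with $r=\lfloor\rho\rfloor\ge\rho/2$. Then $h=O(k^3\ell^2/\beta^4)$, and the non-null categories of measure at most $e^{-h-j}$ have total measure at most $\varepsilon$. Hence $M\le1+e^{h+j}$, as required.

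*Lower bound.* Suppose that $\ln(2M)/\Psi\to0$ along some sequence of pairs $(k,\beta)$. Then $\Psi\to\infty$. Since $\Psi\le\ell+(k/\beta)^3\ell^2$, also $k/\beta\to\infty$. We may assume that $\beta\ge\sqrt k$: replacing a smaller $\beta$ by $\lceil\sqrt k\rceil$ does not increase $M$, and leaves $\Psi=k$ for large $k$. After passing to a subsequence, one of two cases holds throughout.

1. Suppose that $k^3\ell^2/\beta^4\ge\ell$. Apply Lemma 1 with $k_2=\lfloor k/2\rfloor$. Then $p=\Theta(\beta/k)\to0$ and $\lambda^4-1=\Theta(k\ell/\beta^2)$. Consequently
$$\delta:=q-\frac1n=\frac{(n-1)(\lambda-1)}{n(\lambda+n-1)}=\Theta\left(\min\left\{1,\frac{k\ell}{\beta^2}\right\}\right),$$
and $k_1\delta^2=\Theta(\Psi)\to\infty$. With $\eta=\delta/2$ we have $\xi\to0$. By Hoeffding's inequality, the denominator of (1) is at most $\exp(-k_1\delta^2/2)$. Thus $\ln M=\Omega(\Psi)$.

2. Suppose that $k^3\ell^2/\beta^4<\ell$. Then $\Psi\le2\ell$, and eventually $\beta\ge k^{3/4}$. Lemma 2 gives $\ln M\ge(1-o(1))\ell$.

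Both cases contradict the choice of the sequence. □

Theorem 1 leaves open whether compression by a constant factor is possible within the linear regime. The next theorem locates exactly where it becomes possible.

**Theorem 2** *Fix $n\ge2$, $V\ge2$ and $0<\varepsilon<1$. Then $M=n^{k-o(k)}$, or equivalently $w\sim k\log_Vn$, if and only if $\beta=o(\sqrt{k\ln k})$.*

*Proof* Suppose that $\beta=o(\sqrt{k\ln k})$. By monotonicity we may assume that $\beta\ge\sqrt k$. Put $\gamma=\beta^2/(k\ln k)$, which tends to zero. Apply Lemma 1 with $k_2=\lceil k\sqrt\gamma\,\rceil=o(k)$ and $\eta=k^{-1/4}$. Then
$$p\le12n\sqrt{\frac{\ln k}k},\qquad\beta p\le12n\sqrt\gamma\,\ln k .$$
It follows that $\xi\to0$, $\lambda\to\infty$ and $q\to1$. Only $e^{o(k)}$ words of $A^{k_1}$ differ from a given word in $o(k)$ places. The denominator of (1) is therefore $n^{-k+o(k)}$, and $M=n^{k-o(k)}$.

Conversely, suppose that $\beta^2\ge\gamma k\ln k$ for a constant $\gamma>0$ and infinitely many $k$. By monotonicity, it suffices to bound $M$ for $\beta=\lceil\sqrt{\gamma k\ln k}\,\rceil$. Take $\theta=1/2$ and $R=\lfloor\beta^2/(2D)\rfloor$ in Lemma 3. For large $k$ we have $L\le k$ and $R\ge a\ln k$, where $a>0$ is constant. Put $Q=e^{2/a}$, so that $Q^R\ge k^2$.

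Let $F$ be a non-null category with $|F|\le2^{k/Q}/k^2$. Either $|F^{+R}|>2^{k/Q}$, or (6) shows that each of the $R$ successive enlargements of $F$ multiplies its size by at least $Q$. In both cases $|F^{+R}|\ge k^2|F|$. By (4), such categories have total measure at most $1/k$, which is eventually below $\varepsilon$. Hence
$$M\le1+k^2\,2^{-k/Q}\,n^k$$
for infinitely many $k$, which excludes $M=n^{k-o(k)}$. □

By the first assertion of Lemma 6, for $\beta=o(\sqrt{k\ln k})$ some $\beta$-regular function requires $(1-o(1))k\log_Vn$ units in any first layer of $V$-valued units, whatever the later layers do. This contains the conclusions of Theorems 1 and 2 of [3].

At the other end of the range, we can determine $M$ itself asymptotically.

**Theorem 3** *Fix $n\ge2$, $V\ge2$ and $0<\varepsilon<1$. If $\beta/(k^3\ln k)^{1/4}\to\infty$ and $\beta=o(k)$, then*
$$M=(1-\varepsilon+o(1))\,\frac{(n-1)k}\beta .$$
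*In particular, $w=\log_V(k/\beta)+O(1)$.*

*Proof* The lower bound is Lemma 2. For the upper bound, let $f$ be $\beta$-regular, fix $0<\theta<1$, and put $R=\lfloor\theta\beta^2/D\rfloor$. Then $R/\sqrt{k\ln k}\to\infty$. All the estimates below are uniform in $f$.

Apply Lemma 5 with $j=\lceil2\ln k\rceil$ and $r=\lfloor R/j\rfloor$. Here $h=O(k\ln^2k/R^2)=o(\ln k)$, so eventually $k^{-3}\le e^{-h-j}$. The non-null categories of measure at most $k^{-3}$ therefore have total measure at most $Lk^{-2}=o(1)$.

Now let $\mu(F)>k^{-3}$ and $g(x)=d_1(x,F)$. Changing one coordinate changes $g$ by at most $n$. The bounded differences inequality [2, Chapter 6] states that, for $a\ge0$, each of the events $g\ge\mathbb Eg+a$ and $g\le\mathbb Eg-a$ has probability at most $\exp(-2a^2/(n^2k))$. As $g=0$ on $F$, the second bound gives $\mathbb Eg=O(\sqrt{k\ln k})=o(R)$. The first then gives $\mu(F^{+R})=1-o(1)$.

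By (4), at most $(1+o(1))L$ non-null categories have measure greater than $k^{-3}$. Add the null category, if there is one. Since $L\to\infty$, we obtain $N\le(1+o(1))L$ categories of total measure $1-o(1)$. The largest $m$ of them have total measure at least $(1-o(1))m/N$. Hence
$$M_\varepsilon(f)\le(1-\varepsilon+o(1))\frac{D}{(1-\theta)\beta}.$$
Letting $\theta\to0$ completes the proof. □

For example, take threshold networks on Boolean inputs with $\beta=\lceil k^\alpha\rceil$. The least bottleneck is $(1-o(1))k$ for $0\le\alpha\le1/2$. It is $\Theta(k^{3-4\alpha}\ln^2k)$ for $1/2<\alpha\le3/4$, and $(1-\alpha)\log_2k+O(1)$ for $3/4<\alpha<1$.

The construction behind Theorem 2 leaves a small null category with no regularity. In a slightly smaller range this exception can be removed.

**Theorem 4** *Fix $n\ge2$ and $0<\varepsilon<1$. If $\beta=o(\sqrt k)$, there is a $\beta$-regular function $f$ that never takes the value $\emptyset$ and satisfies $M_\varepsilon(f)=n^{k-o(k)}$.*

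*Proof* Choose $b=2^s-1$ with $b=\Theta(\sqrt k)$, and reserve $2\beta+1$ blocks of $b$ coordinates. These are $o(k)$ coordinates in all. Write an input as $(x,y)$, where $y$ is the reserved part.

As in the Hamming code, index the coordinates of each block by the nonzero vectors $a\in\mathbb F_2^s$, and call $\sum_ay_aa\in\mathbb F_2^s$ the syndrome of the block. A step in coordinate $a$ adds $a$ to the syndrome, so one step can change the syndrome to any other value. Fix a value $a_0$ that occurs with probability at most $2^{-s}$. Let $g(y)$ be the number of blocks with syndrome $a_0$, and let $Z=\{y:g(y)=0\}$. Then $d_1(y,Z)=g(y)$, and $Z$ has measure at least $1-(2\beta+1)2^{-s}=1-o(1)$. If $g(y)<2\beta+1$, some step increases $g$ by one.

Put $\varepsilon'=(1+\varepsilon)/2$. Theorem 2 gives a $\beta$-regular function $f_0$ of $x$ with $M_{\varepsilon'}(f_0)=n^{k-o(k)}$. Let $C_i$ be the set of centers of its $i$-th non-null category, and let $C=\bigcup_iC_i$. The sets $(C_i\times Z)^{+\beta}$ are pairwise disjoint unions of balls of radius $\beta$, and we take them as categories of $f$. The remaining inputs form the set
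$$G=\{(x,y):d_1(x,C)+g(y)>\beta\}.$$

From $(x,y)\in G$, take $\min\{\beta,\,2\beta+1-g(y)\}$ steps that increase $g$. The resulting input $c$ has $d_1(c,C\times Z)>2\beta$, so $(x,y)\in B(c,\beta)\subseteq G$. Thus $G$ is also a union of balls of radius $\beta$, and we give it a new non-null label.

For $y\in Z$ we have $f(x,y)=f_0(x)$, up to renaming the null label. If some categories of $f$ cover measure $1-\varepsilon$, the corresponding categories of $f_0$ cover measure at least $1-\varepsilon-o(1)\ge1-\varepsilon'$. Hence $M_\varepsilon(f)\ge M_{\varepsilon'}(f_0)$ for large $k$. □

## 5 Conclusions

For a fixed alphabet, precision and positive error, Theorem 1 determines up to constant factors how much compression the continuity hypothesis guarantees. Theorems 2 and 3 give leading constants on either side of the transition. Two comparisons help to interpret these results.

1. The count in Lemma 1 of [3] suggests a width of order $k/\beta$. The true bottleneck is of larger order for $1\ll\beta\ll(k\ln k)^{2/3}$, and of smaller order for $(k\ln k)^{2/3}\ll\beta\ll k$.
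2. A positive error is essential. For $\beta=o(k)$, a ball of radius $2\beta$ has $e^{o(k)}$ points, so a greedy packing gives $n^{k-o(k)}$ categories. Exact classification therefore needs a linear bottleneck throughout this range. Allowing any fixed positive error moves the end of the linear relation down to $\sqrt{k\ln k}$.

The results concern representation under the uniform distribution. The networks of Lemma 6 have an exponentially wide layer before the narrow one, and we make no claim about training them.

The following questions remain open.

- Does $\beta^4\ln M/(k^3\ell^2)$ converge when $\sqrt{k\ln k}\ll\beta\ll(k^3\ln k)^{1/4}$, and to what value?
- Does Theorem 4 hold for all $\beta=o(\sqrt{k\ln k})$?
- Can the random functions of Lemma 1 be replaced by functions computable in polynomial time?
- What form does Theorem 1 take when $n$ grows, or $\varepsilon$ tends to zero, with $k$?

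## References

1. Bassalygo, L.A.: New upper bounds for error correcting codes. Probl. Peredachi Inf. **1**(4), 41–44 (1965)
2. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)
3. Grillo, S.A.: A linear relation between input and first layer in neural networks. Ann. Math. Artif. Intell. **87**, 361–372 (2019)
4. Hanin, B., Sellke, M.: Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278 (2017)
5. Hein, M., Andriushchenko, M.: Formal guarantees on the robustness of a classifier against adversarial manipulation. In: Advances in Neural Information Processing Systems, vol. 30 (2017)
6. Hinton, G.E., Salakhutdinov, R.R.: Reducing the dimensionality of data with neural networks. Science **313**(5786), 504–507 (2006)
7. Jog, V.: Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. arXiv:2006.09568 (2020)
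8. Johnson, S.M.: A new upper bound for error-correcting codes. IRE Trans. Inf. Theory **8**(3), 203–207 (1962)
9. Li, C.T., Anantharam, V.: A unified framework for one-shot achievability via the Poisson matching lemma. arXiv:1812.03616 (2018)
10. Li, C.T., El Gamal, A.: Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory **64**(11), 6967–6978 (2018)
11. Miller, G.L., Peng, R., Xu, S.C.: Parallel graph decompositions using random shifts. In: Proceedings of the 25th ACM Symposium on Parallelism in Algorithms and Architectures, pp. 196–203 (2013)
12. Rajput, S., Sreenivasan, K., Papailiopoulos, D., Karbasi, A.: An exponential improvement on the memorization capacity of deep threshold networks. arXiv:2106.07724 (2021)
13. Tietäväinen, A.: On the nonexistence of perfect codes over finite fields. SIAM J. Appl. Math. **24**(1), 88–96 (1973)
14. The minimum density of binary covering codes. Preprint, arXiv:2612.45940
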